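# Semi-online Scheduling with a Buffer of $m-1$ Jobs: A Lower Bound for All $m$ and Exact Thresholds for up to Five Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many jobs a scheduler must see in order to minimize the makespan on $m$ identical machines with the best possible competitive ratio. Seeing the next $k$ jobs is useless if jobs must be assigned in order. If the scheduler may choose which visible job to assign, it has a reordering buffer. The best deterministic ratio for any fixed buffer size is then a known constant $\rho_m<1.466$. We prove that, for every $m$, attaining $\rho_m$ requires a buffer of at least $m-1$ jobs. We match this bound on all inputs for $m\le 5$. In particular, on three machines a buffer of two jobs is necessary and sufficient for the ratio $\frac{15}{11}$. For every $m\ge6$, we match the bound on inputs in which fewer than $m$ jobs exceed $\frac1{13}$ of the optimal makespan. For every $m$ and all inputs, a buffer of $m-1$ jobs gives ratio $\frac32$. The exact threshold for $m\ge 6$ on unrestricted inputs remains open.

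**Keywords:** Identical Machines, Lookahead, Makespan, Reordering Buffer, Semi-online Scheduling.

## 1 Introduction

**Offline and Online Scheduling.** A list of jobs is to be distributed over $m$ identical machines so that the largest load, the *makespan*, is small. An offline algorithm knows the list. An online algorithm must assign each job before the next is revealed. For $m=2$ and $m=3$, the best deterministic online ratios are $\frac32$ and $\frac53$ [6, 7].

**Semi-online Scheduling with Lookahead.** Dwibedy and Mohanty [3] let the scheduler see the next $k$ jobs while it assigns the current one. They ask how much lookahead gives a tight bound on three machines, and what lookahead achieves on more machines. A scheduler with a *buffer* of size $k$ also sees $k+1$ unassigned jobs, but it may assign any one of them. We show that this freedom is essential, and we study both questions for schedulers that have it.

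**Competitive Analysis.** An algorithm $ALG$ is $c$-competitive if $C_{ALG}(\sigma)\le c\,C_{OPT}(\sigma)+b$ for all inputs $\sigma$ and some constant $b$. All algorithms here are deterministic. Our upper bounds have $b=0$, and our lower bounds allow any $b$.

**Related Work.** Kellerer et al. [8] and Zhang [11] showed that a buffer of one job gives the optimal ratio $\frac43$ on two machines. Englert, Özmen and Westermann [4] determined the optimal ratio $\rho_m$ for every $m$ and attained it with a buffer of size $O(m)$. They also showed that about $m/2$ places are needed for any ratio below $\frac32$. Albers and Hellwig [2] obtained the same ratio with $O(m)$ job migrations.

Later work reduced the buffer. Lan et al. [9] attained $\rho_3=\frac{15}{11}$ with six places, and ratio $\frac32$ with $1.5m$ places. Sun and Fan [10] attained $\rho_m$ with about $2.068m$ places, and ratio $\frac32$ with about $1.477m$ places. Some papers count the current job as part of the buffer, which shifts the size by one.

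**Research Motivation.** Let $k^*(m)$ be the least buffer size that admits a $\rho_m$-competitive algorithm. The bounds above leave a gap of a factor of about four. To our knowledge, $k^*(m)$ was known only for $m=2$.

**Our Contribution.** Call an input *fine* if at most $m-1$ of its jobs are larger than $C_{OPT}/13$. The small jobs of a fine input are arbitrary, and its large jobs may determine the makespan. We prove the following.

1. Lookahead without reordering does not improve the online ratio (Theorem 1). The upper bounds $\frac43$ and $\frac{16}{11}$ stated in [3] therefore do not hold in that model.
2. For every $m\ge2$ we have $k^*(m)\ge m-1$, even on fine inputs (Theorem 2).
3. For every $m\ge2$, a buffer of $m-1$ jobs gives ratio $\frac32$ on all inputs (Theorem 3).
4. For every $m\ge6$, a buffer of $m-1$ jobs gives ratio $\rho_m$ on fine inputs (Theorem 4). This size is optimal for fine inputs.
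5. We have $k^*(3)=2$, $k^*(4)=3$ and $k^*(5)=4$ (Theorem 5).

The load profile below, and the way an adversary enforces it with large final jobs, are due to Englert et al. [4]. Our final phase is a simple form of those in [2, 4]. Choosing among the visible jobs goes back to [8] for two machines. Buffers of size $m-1$ were used for machine covering in [5].

The new ingredients are a divisibility argument for the lower bound and an algorithm that may release *any* waiting job, including the largest. Its analysis uses the order of the current loads rather than fixed roles for the machines.

## 2 Preliminaries

### 2.1 The Problem and the Optimal Profile

At any moment, $l_1\le\dots\le l_m$ are the sorted machine loads, and "machine $i$" refers to this order. A job is *waiting* if it has been revealed but not assigned. Let $T$ be the total size of the revealed jobs. Let $p_{(j)}$ be the $j$-th largest revealed size, or $0$ if fewer than $j$ jobs have been revealed. Then
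$$C_{OPT}\ge\max\{T/m,\ p_{(1)},\ 2p_{(m+1)}\}.$$

We write $z^+=\max\{z,0\}$. For a target ratio $\rho>1$, put $a=\rho-1$ and
$$W_i=\min\Big\{\rho,\ \frac{am}{m-i}\Big\}\quad(0\le i<m),\qquad W_m=\rho .$$
The number $\rho_m$ is the unique $\rho$ for which $\sum_{i=1}^m W_i=m$. It solves a linear equation with rational coefficients, so it is rational.

**Lemma 1 ([2, 4]).** *No algorithm with a buffer of fixed size has a ratio below $\rho_m$. The sequence $\rho_m$ is nondecreasing, its limit is $1.4659\ldots$, and*
$$\rho_2=\tfrac43,\quad\rho_3=\tfrac{15}{11},\quad\rho_4=\tfrac{11}8,\quad\rho_5=\tfrac{125}{89},\quad\rho_6=\tfrac{137}{97}.$$

**Lemma 2.** *Let $d\in\{0,\dots,m\}$, $0\le q\le\mu$ and $\mu\ge\tau+dq/m$. Then*
$$\rho\mu-q\ \ge\ W_d\,\tau+(\rho d/m-1)^+q .$$

*Proof.* If $d\ge m/\rho$, then $W_d=\rho$, and the claim is the hypothesis multiplied by $\rho$. Otherwise $W_d(1-d/m)=a$, and so
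$$\rho\mu-q-W_d(\mu-dq/m)=(\rho-W_d)(\mu-q)\ge0. \qquad\square$$

### 2.2 The Models with $k$-Lookahead and with a Buffer

In $P_m|LA_k|C_{max}$, jobs are assigned in input order, and $p_{i+1},\dots,p_{i+k}$ are known when job $J_i$ is assigned. In $P_m|B_k|C_{max}$, jobs are assigned in any order, but at most $k$ may be waiting when the next job is requested. The jobs that are still waiting at the end of the input are then assigned.

**Illustration.** Run algorithm 2-$LA_1$ of [3] on $\langle 1,\varepsilon,1,\varepsilon,2\rangle$ for small $\varepsilon>0$. It separates the two unit jobs and ends with makespan $3$, while $C_{OPT}=2+\varepsilon$. Such padding is familiar from paging [1], and it defeats every algorithm.

**Theorem 1.** *For all $m$ and $k$, the infimum of the competitive ratios achievable for $P_m|LA_k|C_{max}$ is the same as without lookahead.*

*Proof.* Let $ALG$ be $c$-competitive with $k$-lookahead and additive constant $b$, and fix $\varepsilon>0$. We build an ordinary online algorithm. It multiplies all sizes by $\alpha=1/(\varepsilon p_1)$ and feeds them to $ALG$, inserting $k$ dummy jobs of size $2^{-i}/k$ after $J_i$.

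When $ALG$ assigns $J_i$, its lookahead contains only dummy jobs, so this decision can be copied online. The dummy jobs have total size less than $1$. Hence the resulting makespan $C$ satisfies $\alpha C\le c(\alpha C_{OPT}+1)+b$. Since $\alpha C_{OPT}\ge1/\varepsilon$, the ratio is at most $c+(c+b)\varepsilon$. $\square$

## 3 Competitive Analysis Results on $m$ Identical Machines ($P_m|B_k|C_{max}$)

### 3.1 Lower Bound Result

**Theorem 2.** *For every $m\ge2$ there is an $\varepsilon>0$ such that no algorithm with a buffer of size $k\le m-2$ is $(\rho_m+\varepsilon/2)$-competitive, even on fine inputs.*

*Proof.* Let $\rho=\rho_m$ and $\omega_i=W_i/m$, so that $\sum_{i=1}^m\omega_i=1$. Choose an integer $N\ge13m$ such that every $\omega_iN$ is an integer. Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. Constants in $O(\varepsilon)$ depend only on $m$ and $N$.

Suppose that such an algorithm exists. By multiplying all sizes by a large common factor, we may assume that $C_{ALG}\le(\rho+\varepsilon)C_{OPT}$ on the inputs below.

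Let $\sigma_1$ consist of $N/\varepsilon$ jobs of size $\varepsilon$. Let $\sigma_2$ be $\sigma_1$ followed by $N-1$ jobs of size $1$. We claim that, after either prefix, the loads satisfy
$$l_i\le\omega_iT+O(\varepsilon)\qquad(1\le i\le m).\tag{1}$$

Either prefix can be scheduled on any $j\le m$ machines with makespan at most $T/j+\varepsilon$: spread the unit jobs evenly and add the others greedily. If the input ends here, we obtain $l_i\le l_m\le\rho T/m+O(\varepsilon)$.

For $i<m$, the input may instead end with $i$ further jobs of size $G=T/(m-i)$. Then $C_{OPT}\le G+\varepsilon$. Since $\rho<2$, the algorithm must put these jobs on distinct machines. One of them lands on a load of at least $l_i$, so $l_i\le aG+O(\varepsilon)$. This proves (1). All these inputs have $C_{OPT}\ge13$, so they are fine.

After $\sigma_1$, the total load is at least $N-k\varepsilon$. Together with (1), this forces $l_i=\omega_iN+O(\varepsilon)$ for every $i$. Every load is therefore within $O(\varepsilon)$ of an integer. This remains true after $\sigma_2$, because the algorithm adds only unit jobs and at most $k$ jobs of size $\varepsilon$.

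Let $z_i$ be the integer nearest to $l_i$ after $\sigma_2$. Now $T=2N-1$, so (1) gives
$$z_i\le 2\omega_iN-\omega_i+O(\varepsilon).$$
The number $2\omega_iN$ is an integer and $\omega_i>0$. For small $\varepsilon$ we conclude that $z_i\le2\omega_iN-1$.

The total load is thus at most $2N-m+O(\varepsilon)$, and the waiting jobs have total size at least $m-1-O(\varepsilon)$. But at most $m-2$ jobs are waiting, each of size at most $1$. This is a contradiction. $\square$

**Remark 1.** The value $\rho_m$ is also the optimal ratio on fine inputs. Indeed, for $\rho<\rho_m$ and any fixed $k$, the bounds (1) after $\sigma_1$ sum to less than $N-k\varepsilon$ when $\varepsilon$ is small.

### 3.2 A Semi-online Algorithm with a Buffer of Size $m-1$: SAFE

The algorithm has a target ratio $\rho$, a threshold $\theta$ and a nondecreasing reference value $\lambda$. We use two settings.

- **Setting I:** $\theta=\frac12$, $\ \rho\ge\frac32-\frac1{2m}$, and $\lambda=\max\{T/m,\ p_{(1)},\ 2p_{(m+1)}\}$.
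- **Setting II:** $\theta=a$, $\ \rho=\rho_m$, and $\lambda=\max\{T/m,\ p_{(1)},\ 13p_{(m)}\}$.

In both settings, $1+(1-\frac1m)\theta\le\rho$, and at most $m$ revealed jobs exceed $\theta\lambda$.

We use three counts:

- $n(q)$ is the number of waiting jobs of size at least $q$;
- $g(\mu)$ is the number of revealed jobs larger than $\theta\mu$;
- $x(h)$ is the number of machines of load at most $h$.

A *test* is a pair $(\mu,q)$ with $\mu\ge\lambda$ and $\theta\mu<q\le\mu$. Its *height* is $\rho\mu-q$, and its *demand* is
$$D(\mu,q)=n(q)+\min\Big\{\Big\lfloor\frac{m\mu-T}{q}\Big\rfloor,\ m-g(\mu)\Big\}.$$
Both entries of the minimum are nonnegative. Informally, $\mu$ is a possible final value of $\lambda$, and $D$ bounds the number of jobs of size at least $q$ that may still need a machine.

A state is *safe* if $l_m\le\rho\lambda$ and $x(\rho\mu-q)\ge D(\mu,q)$ for every test. A test is *tight* if equality holds.

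> **Algorithm 1: SAFE**
>
> 1. When a job arrives, add it to the waiting jobs and update $T$ and $\lambda$.
> 2. If $m$ jobs are waiting, assign any one of them to any machine such that the resulting state is safe.
> 3. At the end of the input, let $q_1\ge q_2\ge\cdots$ be the waiting jobs. Assign each $q_j>\theta\lambda$ to machine $j$, using the order of the machines at the start of this step. Then assign each remaining job to a currently least loaded machine.

**Lemma 3.** *If Step 2 can always be carried out, then SAFE produces a schedule of makespan at most $\rho\lambda$, where $\lambda$ has its final value.*

*Proof.* Initially all machines are empty and all demands are at most $m$, so the state is safe.

An arrival creates no new test, and it increases no demand. To see this, note that a job of size at least $q$ raises $n(q)$ by one but lowers both entries of the minimum by at least one. A smaller job does not change $n(q)$. Hence the state is always safe.

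In Step 3, if $q_j>\theta\lambda$, the test $(\lambda,q_j)$ has demand at least $j$. Therefore $l_j+q_j\le\rho\lambda$. Any other job has size $s\le\theta\lambda$ and completes by
$$(T-s)/m+s\le\lambda+(1-\tfrac1m)\theta\lambda\le\rho\lambda. \qquad\square$$

It remains to show that Step 2 is always possible. Call a safe state *stuck* if $m$ jobs $q_1\ge\dots\ge q_m$ are waiting and no assignment keeps the state safe. Unless stated otherwise, we scale a stuck state so that $T=m$. Then $\lambda\ge1$.

**Lemma 4 (barriers).** *In a stuck state, for all $i$ and $j$ there is a height $h$ with $l_i\le h<l_i+q_j$ that is of one of two kinds. Write $x=x(h)$, so that $x\ge i$.*

1. *The* ceiling*: $h=\rho\lambda$ and $x=m$.*
2. *The height $h=\rho\mu-q$ of a tight test with $q>q_j$. In this case $n=n(q)$ satisfies*
$$n\le\min\{j-1,\ x\},\qquad \mu\ge1+(x-n)q/m.\tag{2}$$

*Proof.* Assign $q_j$ to machine $i$. If the new load exceeds $\rho\lambda$, take the ceiling.

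Otherwise some test fails. Its count $x(h)$ must have dropped, so $l_i\le h<l_i+q_j$. The count drops by only one, so the test was tight and its demand did not drop. Hence $q>q_j$, which gives $n\le j-1$. Finally, $x=D(\mu,q)$ gives $0\le x-n\le(m\mu-m)/q$. $\square$

We call $h$ a *barrier* for job $q_j$ on machine $i$. All machines after the first $x$ have load greater than $h$. The barrier for the largest job on the lightest machine is especially useful.

**Lemma 5 (anchor).** *In a stuck state of Setting I, there are a test $(\mu,q)$ of height $h^*$ and an index $x^*\in\{1,\dots,m-1\}$ such that*
$$\mu\ge1+x^*q/m,\qquad h^*\ge W_{x^*},\qquad l_1+q_1>h^*,\qquad l_i>h^*\ \text{ for all } i>x^*.$$

*Proof.* We have $l_1+q_1\le\rho\lambda$. This follows from the test $(\lambda,q_1)$ if $q_1>\lambda/2$, and from the greedy bound in Lemma 3 otherwise. So the barrier for $q_1$ on machine $1$ comes from a test, and it has $n=0$. Let $h^*$ be its height and let $x^*=x(h^*)$. By (2) and Lemma 2, only $x^*<m$ remains to be shown.

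If $x^*=m$, then $D(\mu,q)=m$. Hence $g(\mu)=0$ and $\mu\ge1+q$. It follows that $q_1\le\mu/2$ and
$$l_1+q_1\le1+(1-\tfrac1m)\tfrac\mu2\le1+a\mu\le\rho\mu-q=h^*,$$
a contradiction. $\square$

### 3.3 Upper Bound Result on All Inputs

**Theorem 3.** *For every $m\ge2$, SAFE in Setting I with $\rho=\frac32$ is $\frac32$-competitive. It uses a buffer of size $m-1$.*

We prove the theorem using Lemma 6 below. Suppose that a state is stuck, and let $p=q_m$. Define $l(u)=l_{\lceil mu\rceil}$ for $0<u\le1$. Let $V=\int_0^1l$ be the average load. Then $P=1-V$ is the average size of the waiting jobs.

Suppose that $ym$ waiting jobs exceed $\lambda/2$, and that their total size is $(1-\tau)m$. Then $1-\tau\ge y/2$. The other waiting jobs have size at least $p$, so
$$V\le\tau-(1-y)p\le\tau-(2\tau-1)p.\tag{3}$$

The *position* of a barrier is $v=x/m$. For a barrier that comes from a test, the $n$ jobs in (2) all exceed $\lambda/2$, so $\mu\ge\tau+vq$. Moreover,
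$$\tfrac32\mu-q\ge2v(\mu-vq)\qquad\text{for }\mu/2\le q\le\mu.\tag{4}$$
Inequality (4) is linear in $q$. At the two endpoints it reads $(1-v)^2\ge0$ and $(1-2v)^2\ge0$.

Every barrier therefore satisfies
$$h\ge\max\{\lambda/2,\ \min\{2\tau v,\ \tfrac32\}\}.\tag{5}$$
For the anchor, put $v^*=x^*/m$. Lemma 5 and (4) give $h^*\ge2v^*$.

**Lemma 6.** *Let $0\le\alpha<\beta\le1$, and let $c$ be convex on $[\alpha,\beta]$. Suppose that $l(u)\ge c(\alpha)$ for all $u>\alpha$. Suppose also that every barrier for $p$ at a position $v>\alpha$ has $h\ge c(\min\{v,\beta\})$. Then*
$$\int_\alpha^\beta l\ >\ \int_\alpha^\beta c\ -\ \frac{(\beta-\alpha)p}{2}.$$

*Proof.* Start with $u_0=\alpha$. Given $u_j<\beta$, take a barrier for $p$ on machine $\lfloor mu_j\rfloor+1$. Its position $v$ exceeds $u_j$. Put $u_{j+1}=\min\{v,\beta\}$. If $u_{j+1}<\beta$, all loads beyond $u_{j+1}$ exceed $h\ge c(u_{j+1})$.

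On $(u_j,u_{j+1}]$ we thus have both $l\ge c(u_j)$ and $l>c(u_{j+1})-p$. Averaging gives
$$l>\tfrac12\big(c(u_j)+c(u_{j+1})\big)-\tfrac p2 .$$
By convexity, the first term is at least the mean of $c$ on this interval. Sum over the finitely many intervals. $\square$

*Proof of Theorem 3.* Put $e=(\frac12-p)^+$. By (5), every load is at least $e$. We reach a contradiction in each of four cases.

**Case 1: $\tau\ge\frac34$.** Let $\beta=3/(4\tau)$. Let $c$ be linear from $(0,e)$ to $(\frac1{4\tau},\frac12)$, and equal to $2\tau u$ from there to $\beta$. This function is convex, and by (5) Lemma 6 applies on $[0,\beta]$. Beyond $\beta$, (5) gives $l>\frac32-p$. Adding the two parts,
$$V>\Big(\frac32-p\Big)\Big(1-\frac3{8\tau}\Big)+\frac e{8\tau}.$$

Let $F(p)$ be this right-hand side minus $\tau-(2\tau-1)p$. The function $F$ is linear on $[0,\frac12]$ and on $[\frac12,\infty)$. We have
$$F(0)=\frac{(2\tau-1)(1-\tau)}{2\tau}\ge0,\qquad F(\tfrac12)=\frac12-\frac3{8\tau}\ge0 .$$
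Its slope beyond $\frac12$ is $(4\tau-1)(4\tau-3)/(8\tau)\ge0$. So $F(p)\ge0$, which contradicts (3).

**Case 2: $\tau<\frac34$ and $y\le\frac12$.** Apply Lemma 6 with $c(u)=2\tau u$ on $[0,1]$. It gives $V>\tau-p/2$, which contradicts (3).

In the remaining cases $y>\frac12$, and hence $\tau<\frac34$.

**Case 3: $y>\frac12$ and $v^*\ge\frac12$.** We have $P\ge\lambda/4+p/2$, and $l_1+p>\lambda/2$ by (5). Thus $P>(\lambda-l_1)/2$. Lemma 5 gives $V\ge(1-v^*)h^*+v^*l_1$ and $l_1>h^*-\lambda$. Therefore
$$V+P>(1-v^*)h^*+\Big(v^*-\frac12\Big)(h^*-\lambda)+\frac\lambda2=\frac{h^*}2+(1-v^*)\lambda\ge1 .$$
This contradicts $V+P=1$.

**Case 4: $y>\frac12$ and $v^*<\frac12$.** Let $H=W_{x^*}=\frac1{2(1-v^*)}$. Then $2v^*\le H\le\frac12+v^*$. All loads beyond $v^*$ exceed $H$, so
$$V>\tfrac12+v^*e.\tag{6}$$
In particular $P<\frac12$, which implies $p<\frac12$ and $\tau>\frac12$. With $z=2\tau-1$, inequality (3) reads $V\le\frac12+ze$. Hence $\Delta=z-v^*$ is positive.

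Apply Lemma 6 with $c(u)=2\tau u$ on $[\alpha,1]$, where $\alpha=H/(2\tau)$ lies in $[v^*,1)$. Since $2\tau-H\ge\frac12+\Delta$, we obtain
$$\int_\alpha^1(l-H)>\frac{(2\tau-H)(2\tau-H-p)}{4\tau}\ge\frac{(\frac12+\Delta)(e+\Delta)}3\ge\frac{(e+\Delta)^2}{3}\ge\Delta e .$$
This load was not counted in (6). So $V>\frac12+v^*e+\Delta e=\frac12+ze$, a contradiction.

Thus no state is stuck. In Setting I we have $\lambda\le C_{OPT}$, and Lemma 3 completes the proof. $\square$

### 3.4 Upper Bound Result on Fine Inputs

**Theorem 4.** *For $m\ge6$, SAFE in Setting II uses a buffer of size $m-1$ and has makespan at most $\rho_m\max\{C_{OPT},13p_{(m)}\}$. In particular, it is $\rho_m$-competitive on fine inputs.*

*Proof.* Suppose that a state is stuck, and let $p=q_m$. Then $p\le p_{(m)}\le\lambda/13$. Suppose that $\ell=ym$ waiting jobs exceed $a\lambda$, and that their total size is $(1-\tau)m$. Then
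$$\sum_i l_i\le m\tau-(m-\ell)p.\tag{7}$$
Define
$$\gamma_i=\frac{a(\ell-i)^+}{m}+\min\{(\rho i/m-1)^+,\ \rho y\}.$$
We claim that every barrier for $p$ on machine $i$ satisfies $h\ge W_i\tau+a\lambda\gamma_i$.

For the ceiling, $\lambda\ge1\ge\tau+ya\lambda$ gives $h\ge\rho\tau+a\lambda\rho y$. Also $\gamma_i\le\rho y$. This is clear for $i\ge\ell$, and for $i<\ell$ we have $\gamma_i\le\rho(\ell-i)/m+\rho i/m=\rho y$.

For a test, we have $q>a\lambda$, so the $n$ jobs in (2) are among the $\ell$ large ones. Using $n\le x$ and $x\ge i$,
$$m\mu\ge m\tau+xq+(\ell-n)a\lambda\ge m\tau+iq+(\ell-i)^+a\lambda .$$
Lemma 2, together with $W_i\ge a$ and $q>a\lambda$, now proves the claim.

Sum the inequalities $l_i+p>W_i\tau+a\lambda\gamma_i$ over $i$. By (7) and $\sum_iW_i=m$, we get
$$\ell p>a\lambda\sum_i\gamma_i .$$
In particular $\ell\ge1$.

The first terms of the $\gamma_i$ sum to $\ell a(y-\frac1m)/2$. The second terms are nondecreasing in $i$, so they sum to at least
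$$m\int_0^{a/\rho}\min\{\rho u,\rho y\}\,du .$$
This is at least $\ell a/2$ if $y\le a/\rho$, and it equals $ma^2/(2\rho)$ otherwise. In the latter case, the inequality of arithmetic and geometric means gives
$$\frac1\ell\sum_i\gamma_i\ \ge\ \frac{a^2}{2\rho y}+\frac{ay}2-\frac a{2m}\ \ge\ a\Big(\sqrt{a/\rho}-\frac1{2m}\Big).$$

By Lemma 1, $a\ge\frac{40}{97}$ and $a/\rho\ge\frac{40}{137}$. So in both cases $\frac1\ell\sum_i\gamma_i\ge0.455\,a$. It follows that $p>0.455\,a^2\lambda>\lambda/13$, a contradiction. Lemma 3 completes the proof. $\square$

Theorems 2 and 4, with Remark 1, show that $m-1$ is the exact buffer size needed for the optimal ratio on fine inputs when $m\ge6$.

## 4 Competitive Analysis Results on 3, 4 and 5 Identical Machines

For $m\le5$ we have $\rho_m\ge\frac32-\frac1{2m}$. Setting I can therefore be used with the optimal ratio, without any restriction on the input.

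**Theorem 5.** *For $m\in\{3,4,5\}$, SAFE in Setting I with $\rho=\rho_m$ is $\rho_m$-competitive on all inputs. Consequently $k^*(m)=m-1$ for $2\le m\le5$.*

*Proof.* The lower bound is Theorem 2, and the upper bound for $m=2$ is from [8, 11]. By Lemma 3, it suffices to exclude stuck states.

To obtain integers, we scale a stuck state so that $T=mt$, with $t$ as given below. Put
$$w_d=tW_d,\qquad f_d(q)=\rho t-(1-\rho d/m)^+q .$$
We use two rules.

**Rule 1.** For all $i$ and $j$, either $l_i+q_j>w_i$, or there is an $n$ with $1\le n<j$ such that, for $d=(i-n)^+$,
$$l_i+q_j>\max\{w_d,\ f_d(q_n)\}\qquad\text{and}\qquad q_n>\frac{mt}{2m-d}.$$

To prove this, take a barrier for $q_j$ on machine $i$. The ceiling, or a test with $n=0$, gives the first alternative by Lemma 2. Otherwise $q\le q_n$, and (2) gives $2q>\mu\ge t+dq/m$. This yields $h\ge f_d(q_n)$ and the bound on $q_n$. Lemma 2 yields $h\ge w_d$.

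**Rule 2.** We have $l_1+q_1>w_{x^*}$, and $l_i>w_{x^*}$ for all $i>x^*$. This is Lemma 5.

In each case below we match the waiting jobs to the machines. An entry "$j$: $z$" in column $i$ means that $l_i+q_j>z$. Entries of the form $w_{x^*}+q_j$ use Rule 2, as do the entries for $q_1$ on machine $1$. All other entries use Rule 1.

In every row, the entries add up to at least $T$. This contradicts $\sum_il_i+\sum_jq_j=T$.

**Three machines.** Take $t=11$ and $T=33$. Then $(w_0,\dots,w_3)=(4,6,12,15)$ and
$$f_0(q)=15-q,\qquad f_1(q)=15-\tfrac6{11}q,\qquad f_2(q)=15-\tfrac1{11}q .$$
Rule 1 allows $d=2$ only if $q_1>\frac{33}4$.

| Case | Machine 1 | Machine 2 | Machine 3 | Sum |
|---|---|---|---|---|
| $q_1\le\frac{33}4$ | 3: $6$ | 1: $12$ | 2: $15$ | $33$ |
| $\frac{33}4<q_1\le9$, $x^*=1$ | 3: $6$ | 1: $6+q_1$ | 2: $f_2(q_1)$ | $27+\frac{10}{11}q_1$ |
| $q_1>9$, $x^*=1$ | 3: $4$ | 1: $6+q_1$ | 2: $f_2(q_1)$ | $25+\frac{10}{11}q_1$ |
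| $q_1>\frac{33}4$, $x^*=2$ | 3: $4$ | 2: $f_1(q_1)$ | 1: $12+q_1$ | $31+\frac5{11}q_1$ |

For four and five machines, let **A** be the case $q_2\le mt/(m+2)$, and let **B** be its complement. In case A, Rule 1 has two further consequences.

- We have $l_m+q_3>w_m$. Indeed, $n=1$ gives $f_{m-1}=w_m$, and $n=2$ is excluded.
- Every alternative with $n\ge2$ gives a bound of at least $f_0(q_2)$. This is at least $\frac{17}3$ for $m=4$, and more than $61$ for $m=5$.

**Four machines.** Take $t=8$ and $T=32$. Then $(w_0,\dots,w_4)=(3,4,6,11,11)$ and
$$f_0(q)=11-q,\qquad f_1(q)=11-\tfrac{21}{32}q,\qquad f_2(q)=11-\tfrac5{16}q,\qquad f_3(q)=11 .$$
In case B we have $q_1\ge q_2>\frac{16}3$.

| Case | Machine 1 | Machine 2 | Machine 3 | Machine 4 | Sum |
|---|---|---|---|---|---|
| A, $q_1\le7$ | 4: $4$ | 2: $6$ | 1: $11$ | 3: $11$ | $32$ |
| A, $q_1>7$, $x^*=1$ | 4: $3$ | 1: $4+q_1$ | 2: $f_2(q_1)$ | 3: $11$ | $29+\frac{11}{16}q_1$ |
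| A, $q_1>7$, $x^*=2$ | 4: $3$ | 2: $\min\{6,f_1(q_1)\}$ | 1: $6+q_1$ | 3: $11$ | $\min\{26+q_1,\ 31+\frac{11}{32}q_1\}$ |
| A, $x^*=3$ | 1: $11$ | 4: $4$ | 2: $6$ | 3: $11$ | $32$ |
| B, $x^*=1$ | 4: $\min\{4,f_0(q_1)\}$ | 1: $4+q_1$ | 2: $4+q_2$ | 3: $f_2(q_2)$ | $\min\{23+q_1,30\}+\frac{11}{16}q_2$ |
| B, $q_1\le7$, $x^*=2$ | 4: $4$ | 3: $f_0(q_2)$ | 1: $6+q_1$ | 2: $6+q_2$ | $27+q_1$ |
| B, $q_1>7$, $x^*=2$ | 4: $f_0(q_1)$ | 3: $\min\{4,f_0(q_2)\}$ | 1: $6+q_1$ | 2: $6+q_2$ | $\min\{27+q_2,34\}$ |
| B, $x^*=3$ | 1: $11$ | 4: $3$ | 3: $4$ | 2: $11+q_2$ | $29+q_2$ |

**Five machines.** Take $t=89$ and $T=445$. Then $(w_0,\dots,w_5)=(36,45,60,90,125,125)$ and
$$f_d(q)=125-\frac{\kappa_d}{89}\,q,\qquad(\kappa_0,\dots,\kappa_4)=(89,64,39,14,0).$$
In case B we have $q_1\ge q_2>\frac{445}7$.

| Case | Machine 1 | Machine 2 | Machine 3 | Machine 4 | Machine 5 | Sum |
|---|---|---|---|---|---|---|
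| A, $q_1\le79$ | 5: $45$ | 4: $60$ | 2: $90$ | 1: $125$ | 3: $125$ | $445$ |
| A, $q_1>79$, $x^*\le2$ | 5: $36$ | 4: $\min\{60,f_1(q_1)\}$ | 1: $45+q_1$ | 2: $f_3(q_1)$ | 3: $125$ | $\min\{391+\frac{75}{89}q_1,\ 456+\frac{11}{89}q_1\}$ |
| A, $q_1>79$, $x^*=3$ | 5: $36$ | 4: $45$ | 2: $\min\{90,f_2(q_1)\}$ | 1: $90+q_1$ | 3: $125$ | $\min\{386+q_1,\ 421+\frac{50}{89}q_1\}$ |
| A, $x^*=4$ | 1: $125$ | 5: $45$ | 4: $60$ | 2: $90$ | 3: $125$ | $445$ |
| B, $x^*=1$ | 5: $36$ | 1: $45+q_1$ | 2: $45+q_2$ | 3: $f_2(q_1)$ | 4: $f_2(q_2)$ | $376+\frac{50}{89}(q_1+q_2)$ |
| B, $x^*=2$ | 5: $36$ | 4: $\min\{60,f_0(q_1)\}$ | 1: $60+q_1$ | 2: $60+q_2$ | 3: $f_3(q_2)$ | $\min\{341+q_1,406\}+\frac{75}{89}q_2$ |
| B, $x^*=3$ | 5: $36$ | 4: $36$ | 3: $\min\{90,f_1(q_1)\}$ | 1: $90+q_1$ | 2: $90+q_2$ | $\min\{342+q_1,\ 377+\frac{25}{89}q_1\}+q_2$ |
| B, $x^*=4$ | 1: $125$ | 5: $36$ | 4: $36$ | 3: $60$ | 2: $125+q_2$ | $382+q_2$ |

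Since $1\le x^*\le m-1$, the rows cover all cases. Each sum is nondecreasing in $q_1$ and $q_2$, and it is at least $T$ at the lower ends of their ranges. Hence no state is stuck. $\square$

## 5 Concluding Remarks

A view of the next few jobs helps only if the scheduler may choose which of them to assign. With that choice, the optimal ratio requires a view of at least $m$ jobs. Exactly $m$ suffice for up to five machines, and for every $m$ on fine inputs. On three machines, two jobs beyond the current one are necessary and sufficient for the ratio $\frac{15}{11}$.

We have not determined $k^*(m)$ for $m\ge6$ on unrestricted inputs. There $\rho_m<\frac32-\frac1{2m}$, so jobs slightly smaller than $C_{OPT}/2$ can no longer be placed greedily at the end. There may be more than $m$ such jobs, and our tests do not reserve room for pairs of them.

**Research Challenges**

- Is $k^*(m)=m-1$ for every $m$? We conjecture that it is.
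- What is the optimal ratio on three machines with a buffer of one job? By Theorem 2, it is strictly larger than $\frac{15}{11}$.
- What is the smallest buffer that gives ratio $\frac32$?
- The gap $\varepsilon$ in Theorem 2 depends on $m$. Does a buffer of $cm$ jobs, for some $c<1$, give ratio $\rho_m+o(1)$?
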